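\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the limit theorem for the rank-based bent line test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained derivation of the asymptotic representation and limiting distribution of the rank-based CUSUM statistic of Zhang and Li for a change point in bent line regression. A local perturbation of the errors can only reverse pairs that are close together. One law of large numbers for such pairs, proved by Chebyshev's inequality, accounts for both the local alternative and the estimation of the coefficients. The proof uses no contiguity, no quoted linearity theorem for ranks, and no empirical process theory. It needs only a square-integrable error density and covariates with finite variance. The drift in the original statement needs a correction, as we show by an example, and we prove the theorem with the correct drift. The null limit is unchanged.
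\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{s:intro}

A bent line model describes a response whose slope in one covariate changes, without a jump, at an unknown location. Sediment transport as a function of stream discharge is one example, and the running speed of mammals as a function of body mass is another. The location has no meaning if the two slopes are equal, so an analysis usually starts with a test for a bend. \citet{ZL} proposed a robust test, based on a weighted CUSUM of the Wilcoxon scores of the residuals from a linear fit. Their main result, Theorem~2.1, describes this process under the null hypothesis and under local alternatives. Related tests for quantile regression were studied by \citet{Qu}, \citet{ZWZ14} and \citet{ZWZ20}.

The difficulty is that the ranks are discontinuous functions of estimated coefficients, and the approximation must hold at all candidate change points at once. The only earlier proof we know is that of \citet{ZL}. It takes the asymptotic linearity of rank statistics from \citet[Theorem~A.3.8]{HM}, replaces the empirical distribution function of the residuals by the error distribution function, and makes Taylor expansions. For uniform convergence and weak convergence it refers to the arguments of \citet{Hansen} and \citet{Stute}. The linearity theorem, which goes back to \citet{J69}, is itself substantial. Its usual proof combines contiguity, approximation of the score function and a convexity lemma; \citet{JKNP} carry out this programme for random covariates.

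In this article we prove the theorem directly, starting from two observations. First, after a perturbation of order $n^{-1/2}$, the change in a Wilcoxon statistic is a sum over close pairs of errors, and the variance of this sum tends to zero. One calculation therefore linearizes both the estimating function and the test process, with the alternative included. Second, the CUSUM weight is an integral of indicators. The Cauchy--Schwarz inequality then turns a second moment identity into a uniform bound, which gives both tightness and the passage from ranks to independent scores. The only results on weak convergence that we need are the multivariate central limit theorem, Prokhorov's theorem and the continuous mapping theorem.

The individual devices are classical. The closest work on linearization uses the pairwise form of Wilcoxon statistics: see \citet{Sievers}, and \citet{J73} and \citet{Omelka} for finer, second order results. Bounding a monotone function between grid points is a standard technique, as in \citet{Bickel}. Our comparison of ranks with independent scores is H\'ajek's, with the conditioning used in \citet[Lemma~3.1]{JKNP}. We locate the estimator by a subgradient version of \citet[Lemma~2]{HP}. What we add is an arrangement in which these devices give the whole theorem, with each step proved in full.

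Section~\ref{s:method} states the theorem and compares it with the original statement. Section~\ref{s:example} shows that the correction of the drift is necessary, and Section~\ref{s:discuss} comments on the scope of the method. The proof is in Appendix~A.

\section{Methodology}
\label{s:method}

\subsection{The model and the test statistic}

Let $(W_i,e_i)$, $i\ge1$, be independent copies of $(W,e)$. Here $W=(X^\top,Z)^\top$ is a covariate vector with scalar last coordinate $Z$, and the error $e$ is independent of $W$, with distribution function $F$ and density $f$. The local alternative model is
\begin{equation}\label{model}
Y_i=\xi^\top W_i+n^{-1/2}\gamma\,(Z_i-\tau_0)_+ +e_i,\qquad i=1,\dots,n,
\end{equation}
where the change point $\tau_0$ lies in a compact interval $\Gamma$. The null hypothesis is the case $\gamma=0$.

Let $\phi(u)=\sqrt{12}\,(u-1/2)$. For $r\in\mathbb{R}^n$, with ordered coordinates $r_{(1)}\le\dots\le r_{(n)}$, the Wilcoxon scores and the dispersion function of \citet{Jaeckel} are
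\begin{align}
a_i(r)&=\phi\left(\frac{\operatorname{rank}(r_i)}{n+1}\right)
=\frac{\sqrt3}{n+1}\sum_{j\ne i}\sgn(r_i-r_j),\label{score}\\
D(r)&=\sum_{i=1}^n\phi\left(\frac{i}{n+1}\right)r_{(i)}
=\frac{\sqrt3}{n+1}\sum_{i<j}|r_i-r_j|.\label{disp}
\end{align}
Both identities follow by counting the coordinates above and below a given one. Taking $\sgn0=0$ gives midranks. Any other ranking of tied values amounts to giving $\sgn 0$ a value in $[-1,1]$ that may depend on $(i,j)$.

Let $\widehat\xi$ minimize the dispersion of the residuals $Y_i-\zeta^\top W_i$ over $\zeta$. A minimizer exists, because by \eqref{disp} this is a least absolute deviations problem. Put $\widehat e_i=Y_i-\widehat\xi^\top W_i$ and, for $w=(x^\top,z)^\top$,
\[
g_\tau(w)=(z-\tau)I(z\le\tau).
\]
The process and the test statistic of \citet{ZL} are
\[
R_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^n a_i(\widehat e\,)\,g_\tau(W_i),
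\qquad
T_n=\sup_{\tau\in\Gamma}|R_n(\tau)|.
\]

\subsection{The limiting distribution}

Let $\psi_\tau(W)$ be the residual of $g_\tau(W)$ after orthogonal projection in $L^2$ onto the affine functions of $W$. Define
\begin{gather*}
c_\phi=\Big(\sqrt{12}\int f^2\Big)^{-1},\qquad
K(\tau_1,\tau_2)=\E[\psi_{\tau_1}(W)\psi_{\tau_2}(W)],\\
\mu(\tau,\tau_0)=-\gamma\,c_\phi^{-1}K(\tau,\tau_0).
\end{gather*}

\begin{theorem}\label{thm}
Assume conditions (C1)--(C3) of Appendix~A, and fix $\gamma\in\mathbb{R}$. Under model \eqref{model},
\begin{equation}\label{rep}
R_n(\tau)=\frac1{\sqrt n}\sum_{i=1}^n\sqrt{12}\,\big[F(e_i)-\tfrac12\big]\psi_\tau(W_i)
+\mu(\tau,\tau_0)+o_P(1),
\end{equation}
uniformly in $\tau,\tau_0\in\Gamma$, in the choice of $\widehat\xi$, and in the ranking of ties. The first term on the right converges weakly in $C(\Gamma)$ to a centered Gaussian process $R$ with covariance function $K$. For each $\tau_0\in\Gamma$,
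\[
T_n\xrightarrow{\ d\ }\sup_{\tau\in\Gamma}\big|R(\tau)+\mu(\tau,\tau_0)\big|.
\]
\end{theorem}

\textit{Remark~1.}
\citet{ZL} use a positive definite $S_w=\E[WW^\top]$ and the vectors
\[
S_1(\tau)=\E\big[\sqrt{12}f(e)Wg_\tau(W)\big],\qquad
S_2(\tau)=\E\big[\sqrt{12}\gamma f(e)W(Z-\tau)_+\big].
\]
By independence, the factor $\sqrt{12}f(e)$ can be replaced by its mean $c_\phi^{-1}$. If $W$ includes an intercept, as in all their simulations and applications, then
\begin{equation}\label{psi}
\psi_\tau(W)=(Z-\tau)I(Z\le\tau)-c_\phi S_1(\tau)^\top S_w^{-1}W.
\end{equation}
So the sum in \eqref{rep} and the covariance $K$ are exactly theirs. Theorem~\ref{thm} also covers models without an intercept. In that case a constant must be appended to $W$ in \eqref{psi}, because ranks are invariant under a common shift.

\medskip
\textit{Remark~2.}
The original statement has $q(\tau)=c_\phi S_1(\tau)^\top S_w^{-1}S_2(\tau)$ in place of $\mu(\tau,\tau_0)$. To compare the two, note that
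\begin{equation}\label{hinge}
(z-\tau_0)_+ +g_{\tau_0}(w)=z-\tau_0
\end{equation}
is affine. Hence $K(\tau,\tau_0)=-\E[\psi_\tau(W)(Z-\tau_0)_+]$, and \eqref{psi} gives
\begin{equation}\label{drift}
\mu(\tau,\tau_0)=\gamma c_\phi^{-1}\E\big[g_\tau(W)(Z-\tau_0)_+\big]
-c_\phi S_1(\tau)^\top S_w^{-1}S_2(\tau_0).
\end{equation}
The first term vanishes when $\tau=\tau_0$, so that
\begin{equation}\label{q}
q(\tau)=-\mu(\tau,\tau)=\gamma\,c_\phi^{-1}K(\tau,\tau).
\end{equation}
The original calculation writes $\tau$ for both the index of the process and the true change point, which removes the first term of \eqref{drift}. Its last step also loses the sign of the second term. Under the null hypothesis both drifts are zero.

One could also take the single letter literally, and compute $R_n(\tau)$ for each $\tau$ from responses with $\tau_0=\tau$ and the same $(W_i,e_i)$. The uniformity in $\tau_0$ covers this reading. The supremum then converges to $\sup_\tau|R(\tau)-q(\tau)|$, which by the symmetry of $R$ has the law of the originally stated limit $\sup_\tau|R(\tau)+q(\tau)|$.

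\section{An example}
\label{s:example}

We show that for data with a fixed change point, neither conclusion of Theorem~\ref{thm} holds with $q$ in place of $\mu$. Let $W=(1,Z)^\top$ with $Z$ uniform on $[0,1]$, let $e$ be standard normal, and take $\Gamma=[1/4,3/4]$ and $\tau_0=1/4$. The conditions of \citet{ZL} hold. We have $\E g_\tau=-\tau^2/2$, $\E g_\tau^2=\tau^3/3$ and $\Cov(g_\tau,Z)=\tau^2/4-\tau^3/6$, so
\[
K(\tau,\tau)=\Var g_\tau-12\Cov(g_\tau,Z)^2=\tau^3(1-\tau)^3/3.
\]
For $\gamma\ne0$, \eqref{q} gives $\mu(\tau_0,\tau_0)=-q(\tau_0)\ne0$. Thus the representation with $q$ already fails at $\tau=\tau_0$.

Next put $\kappa=\sup_\tau|q(\tau)|=|\gamma|/(192c_\phi)$. By the Cauchy--Schwarz inequality,
\[
\sup_\tau|\mu(\tau,\tau_0)|
\le\kappa\left\{\frac{K(1/4,1/4)}{K(1/2,1/2)}\right\}^{1/2}
=\frac{3\sqrt3}{8}\,\kappa<0.65\,\kappa.
\]
The law of $R$ does not depend on $\gamma$. As $|\gamma|\to\infty$, the probability of exceeding $0.8\kappa$ therefore tends to zero for $\sup|R+\mu|$ and to one for $\sup|R+q|$. The two laws differ for every sufficiently large $|\gamma|$.

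\section{Discussion}
\label{s:discuss}

The proof depends on the error law only through the density of $e_1-e_2$. That density is bounded and continuous whenever $f$ is square integrable, which is why no smoothness or positivity of $f$ is needed. The corrected drift matters for calculations of local power, but it does not affect critical values.

Two limits of scope should be noted. First, the argument uses the pairwise form of the Wilcoxon scores. These are the scores in the original theorem, whereas the classical linearity theory also covers other score functions. Second, we have not revisited the subsidiary Theorems~2.2 and~2.3 of \citet{ZL}, on more distant alternatives and on the bootstrap.

\section*{Appendix A}

\textit{Regularity conditions.}
\begin{description}
\item[(C1)] The pairs $(W_i,e_i)$ are independent copies of $(W,e)$, the error $e$ is independent of $W$, and $\int f^2<\infty$.
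\item[(C2)] $\E\|W\|^2<\infty$, where $\|\cdot\|$ is the Euclidean norm.
\item[(C3)] $\Gamma$ is a compact interval, of length $|\Gamma|$.
\end{description}
These hold in the setting of \citet{ZL}. There $f$ is Lipschitz, hence bounded and square integrable, and $S_w$ is finite. The independence of $e$ and $W$ is implicit there: it is used in applying the linearity theorem and in computing the covariance.

For functions $h,m$ of $w$, we write $\E h$ for $\E h(W)$, and similarly for variances and covariances. Let $e^m$ be the vector with coordinates $e_i+n^{-1/2}m(W_i)$, and define
\[
L_n(h,m)=\frac1{\sqrt n}\sum_{i=1}^na_i(e^m)h(W_i),\qquad
G_n(h)=\frac1{\sqrt n}\sum_{i=1}^n\phi(F(e_i))\{h(W_i)-\E h\}.
\]
For $M>0$, let $\cH_M$ be the class of functions
\[
w\mapsto\theta_0+\theta_1^\top w+\theta_2\,g_\tau(w),
\qquad |\theta_0|,\|\theta_1\|,|\theta_2|\le M,\quad \tau\in\Gamma.
\]
We work on the almost sure event that the errors are distinct. Statements about suprema may be read in outer probability.

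The first lemma is the law of large numbers for close pairs. For a measurable function $k(t,w_1,w_2)$, put
\begin{align*}
U_n(k)&=\frac{\sqrt3}{\sqrt n\,(n+1)}\sum_{i\ne j}k\big(\sqrt n(e_i-e_j),W_i,W_j\big),\\
U(k)&=\frac1{2c_\phi}\E\int k(t,W_1,W_2)\,dt.
\end{align*}

\begin{lemma}\label{pairs}
Suppose that $|k|\le B\,I(|t|\le B)$, where $B=B(w_1,w_2)\ge0$ and $\E B(W_1,W_2)^2<\infty$. Then $U_n(k)\to U(k)$ in probability.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{pairs}.}
The density of $e_1-e_2$ is $\rho(t)=\int f(x+t)f(x)\,dx$. It is at most $\rho(0)=\int f^2$ by the Cauchy--Schwarz inequality, and it is continuous because translation is continuous in $L^2$. Since $\E\int|k|\,dt\le2\E B^2$ and $\sqrt3\,\rho(0)=1/(2c_\phi)$, dominated convergence gives
\[
\E U_n(k)=\sqrt3\,\frac{n-1}{n+1}\,\E\int k(t,W_1,W_2)\,\rho(t/\sqrt n)\,dt\longrightarrow U(k).
\]
Two summands of $U_n(k)$ are independent unless they share an index, and at most $4n^3$ ordered pairs of summands do so. Each such covariance is bounded by the second moment of one summand. Therefore
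\[
\Var U_n(k)\le12\,\E\big[B^2I(\sqrt n\,|e_1-e_2|\le B)\big]\longrightarrow0,
\]
again by dominated convergence. Chebyshev's inequality finishes the proof.
\qed

\begin{lemma}\label{linear}
For each $M$, uniformly in $h,m\in\cH_M$ and in the ranking of ties,
\[
L_n(h,m)-L_n(h,0)=c_\phi^{-1}\Cov(h,m)+o_P(1).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{linear}.}
Write $\Delta m=m(w_1)-m(w_2)$ and
\[
k_{h,m}(t,w_1,w_2)=h(w_1)\{\sgn(t+\Delta m)-\sgn t\}.
\]
By \eqref{score}, the left side of the claim is $U_n(k_{h,m})$. Since $\int k_{h,m}\,dt=2h(w_1)\Delta m$, we have $U(k_{h,m})=c_\phi^{-1}\Cov(h,m)$. So we need the conclusion of Lemma~\ref{pairs} uniformly over these kernels.

Choose $C$ such that $H(w)=C(1+\|w\|)$ bounds $|h|$ for all $h\in\cH_M$, and set $B=H(w_1)+H(w_2)$. Fix $\delta\in(0,1)$. As $|g_\tau-g_{\tau'}|\le|\tau-\tau'|$, a fine grid in $(\theta_0,\theta_1,\theta_2,\tau)$ gives a finite set $\mathcal N\subset\cH_M$ such that any $h,m\in\cH_M$ have approximations $h',m'\in\mathcal N$ with $|h-h'|\le\delta H$ and $|m-m'|\le\delta H$. Now
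\begin{align*}
k_{h,m}-k_{h',m'}={}&(h-h')(w_1)\{\sgn(t+\Delta m)-\sgn t\}\\
&+h'(w_1)\{\sgn(t+\Delta m)-\sgn(t+\Delta m')\},
\end{align*}
where $|\Delta m|\le B$ and $|\Delta m-\Delta m'|\le\delta B$. Hence, whatever values in $[-1,1]$ are given to $\sgn0$,
\[
|k_{h,m}-k_{h',m'}|\le
\ell_{m'}:=2\delta B\,I(|t|\le B)+2B\,I(|t+\Delta m'|\le\delta B).
\]
Taking $\sgn0=0$ in $k_{h',m'}$, we obtain
\begin{multline*}
\sup_{h,m\in\cH_M}|U_n(k_{h,m})-U(k_{h,m})|\\
\le\max_{h',m'\in\mathcal N}
\Big\{|U_n(k_{h',m'})-U(k_{h',m'})|+U_n(\ell_{m'})+U(\ell_{m'})\Big\}.
\end{multline*}
Lemma~\ref{pairs}, with $4B$ for $B$, applies to the finitely many kernels on the right. Since $\int\ell_{m'}\,dt=8\delta B^2$, the right side converges in probability to $8\delta\E B^2/c_\phi$. Let $\delta\downarrow0$.
\qed

\begin{lemma}\label{null}
(i) The processes $\tau\mapsto G_n(g_\tau)$ are tight in $C(\Gamma)$.

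(ii) For each $M$, $L_n(h,0)=G_n(h)+o_P(1)$ uniformly in $h\in\cH_M$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{null}.}
Consider $\Lambda_n(h)=n^{-1/2}\sum_i\lambda_{ni}\{h(W_i)-\E h\}$, where the $\lambda_{ni}$ are functions of the errors with $\E\lambda_{ni}^2=\sigma_n^2$ for all $i$. Conditioning on the errors gives
\begin{equation}\label{moment}
\E\Lambda_n(h)^2=\sigma_n^2\Var h.
\end{equation}
Let $J_s(w)=I(z\le s)$ and $A_n=\{\int_\Gamma\Lambda_n(J_s)^2\,ds\}^{1/2}$. Since $g_\tau-g_{\tau'}=-\int_{\tau'}^\tau J_s\,ds$, the Cauchy--Schwarz inequality and \eqref{moment} give, for all $\tau,\tau'\in\Gamma$,
\begin{equation}\label{holder}
|\Lambda_n(g_\tau)-\Lambda_n(g_{\tau'})|\le A_n|\tau-\tau'|^{1/2},
\qquad \E A_n^2\le\sigma_n^2|\Gamma|.
\end{equation}

For (i), take $\lambda_{ni}=\phi(F(e_i))$, so that $\Lambda_n=G_n$ and $\sigma_n=1$. By \eqref{moment} and \eqref{holder}, the value of the process at one fixed point and its H\"older constant are bounded in probability. The Arzel\`a--Ascoli theorem gives tightness.

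For (ii), take $\lambda_{ni}=a_i(e^0)-\phi(F(e_i))$, where $e^0=(e_1,\dots,e_n)$. These variables are identically distributed. The scores $a_i(e^0)$ sum to zero, so $\Lambda_n(h)=L_n(h,0)-G_n(h)$. By the law of large numbers given $e_1$, we have $\operatorname{rank}(e_1)/(n+1)\to F(e_1)$ almost surely, and $\sigma_n\to0$ by bounded convergence. Thus \eqref{moment} gives $\Lambda_n(h)=o_P(1)$ for each fixed square-integrable $h$, and \eqref{holder} then gives $\sup_\tau|\Lambda_n(g_\tau)|=o_P(1)$. The claim follows because $\Lambda_n$ is linear.
\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm}.}
We first reparameterize the residuals. Choose an affine map $V$, with values in $\mathbb{R}^d$, such that $1$ and the coordinates of $V(W)$ form an orthonormal basis in $L^2$ of the affine functions of $W$. Then
\[
\psi_\tau=g_\tau-\E g_\tau-v_\tau^\top V,\qquad v_\tau=\E[Vg_\tau],
\]
and $\E g_\tau$ and $v_\tau$ are continuous, hence bounded, on $\Gamma$. By \eqref{hinge}, $(z-\tau_0)_+$ differs from $-\psi_{\tau_0}(w)$ by an affine function. So, almost surely and up to a common shift of the coordinates, the residual vectors $(Y_i-\zeta^\top W_i)_{i\le n}$ are exactly the vectors $e^{m_b}$ with
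\[
m_b=-\gamma\psi_{\tau_0}-b^\top V,\qquad b\in\mathbb{R}^d.
\]
A common shift changes neither the ranks nor $D$. Hence $R_n(\tau)=L_n(g_\tau,m_{\widehat b})$, where $\widehat b$ minimizes $Q(b)=D(e^{m_b})$.

Put $b_n=c_\phi G_n(V)$, with $G_n$ and $L_n$ acting on $V$ coordinatewise. We have $\Cov(V,m_b)=-b$ and $\Cov(g_\tau,m_b)=-\gamma K(\tau,\tau_0)-v_\tau^\top b$. For $b$ in a bounded set and $\tau,\tau_0\in\Gamma$, all the functions involved lie in one class $\cH_M$. Lemmas~\ref{linear} and~\ref{null}(ii) give, uniformly over this range,
\begin{align}
L_n(V,m_b)&=c_\phi^{-1}(b_n-b)+o_P(1),\label{LV}\\
L_n(g_\tau,m_b)&=G_n(\psi_\tau)+\mu(\tau,\tau_0)+c_\phi^{-1}v_\tau^\top(b_n-b)+o_P(1).\label{Lg}
\end{align}
By \eqref{moment}, $b_n=O_P(1)$, so both expansions also hold uniformly over $\|b-b_n\|\le1$.

Next we locate $\widehat b$. By \eqref{score} and \eqref{disp}, $Q$ is convex and $-L_n(V,m_b)$, computed with midranks, is a subgradient of $Q$ at $b$. Fix $\varepsilon\in(0,1)$. By \eqref{LV}, with probability tending to one, $u^\top L_n(V,m_b)<0$ at $b=b_n+\varepsilon u$ for every unit vector $u$ and every $\tau_0\in\Gamma$. On this event, for each such $b$ and all $s>0$,
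\[
Q(b+su)\ge Q(b)-s\,u^\top L_n(V,m_b)>Q(b).
\]
So no minimizer lies farther than $\varepsilon$ from $b_n$. Thus $\widehat b-b_n=o_P(1)$, uniformly in $\tau_0$ and in the choice of minimizer. Substituting $b=\widehat b$ in \eqref{Lg} proves \eqref{rep}.

Finally, $G_n(\psi_\tau)=G_n(g_\tau)-c_\phi^{-1}v_\tau^\top b_n$ is tight in $C(\Gamma)$ by Lemma~\ref{null}(i). The variable $\phi(F(e))$ has mean zero and variance one and is independent of $W$. By the central limit theorem, the finite-dimensional distributions of $G_n(\psi_\tau)$ therefore converge to centered normal laws with covariance $K$. By Prokhorov's theorem, a tight sequence in $C(\Gamma)$ whose finite-dimensional distributions converge is weakly convergent \citep[Theorem~7.1]{Billingsley}. The limit of $T_n$ follows from \eqref{rep} and the continuity of $x\mapsto\sup_\tau|x(\tau)+\mu(\tau,\tau_0)|$ on $C(\Gamma)$.
\qed

\begin{thebibliography}{99}

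\bibitem[Bickel(1975)]{Bickel}
Bickel, P.J., 1975. One-step Huber estimates in the linear model. Journal of the American Statistical Association 70, 428--434.

\bibitem[Billingsley(1999)]{Billingsley}
Billingsley, P., 1999. Convergence of Probability Measures, 2nd ed. Wiley, New York.

\bibitem[Hansen(1996)]{Hansen}
Hansen, B.E., 1996. Inference when a nuisance parameter is not identified under the null hypothesis. Econometrica 64, 413--430.

\bibitem[Hettmansperger and McKean(2011)]{HM}
Hettmansperger, T.P., McKean, J.W., 2011. Robust Nonparametric Statistical Methods, 2nd ed. CRC Press, Boca Raton.

\bibitem[Hjort and Pollard(1993)]{HP}
Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Technical report, available as arXiv:1107.3806.

\bibitem[Jaeckel(1972)]{Jaeckel}
Jaeckel, L.A., 1972. Estimating regression coefficients by minimizing the dispersion of the residuals. Annals of Mathematical Statistics 43, 1449--1458.

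\bibitem[Jure\v{c}kov\'a(1969)]{J69}
Jure\v{c}kov\'a, J., 1969. Asymptotic linearity of a rank statistic in regression parameter. Annals of Mathematical Statistics 40, 1889--1900.

\bibitem[Jure\v{c}kov\'a(1973)]{J73}
Jure\v{c}kov\'a, J., 1973. Central limit theorem for Wilcoxon rank statistics process. Annals of Statistics 1, 1046--1060.

\bibitem[Jure\v{c}kov\'a et~al.(2016)]{JKNP}
Jure\v{c}kov\'a, J., Koul, H.L., Navr\'atil, R., Picek, J., 2016. Behavior of R-estimators under measurement errors. Bernoulli 22, 1093--1112.

\bibitem[Omelka(2007)]{Omelka}
Omelka, M., 2007. Second-order linearity of Wilcoxon statistics. Annals of the Institute of Statistical Mathematics 59, 385--402.

\bibitem[Qu(2008)]{Qu}
Qu, Z., 2008. Testing for structural change in regression quantiles. Journal of Econometrics 146, 170--184.

\bibitem[Sievers(1983)]{Sievers}
Sievers, G.L., 1983. A weighted dispersion function for estimation in linear models. Communications in Statistics, Theory and Methods 12, 1161--1179.

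\bibitem[Stute(1997)]{Stute}
Stute, W., 1997. Nonparametric model checks for regression. Annals of Statistics 25, 613--641.

\bibitem[Zhang and Li(2016)]{ZL}
Zhang, F., Li, Q., 2016. Robust bent line regression. arXiv:1606.02234. All statements cited here are from the version of June 2016.

\bibitem[Zhang et~al.(2014)]{ZWZ14}
Zhang, L., Wang, H.J., Zhu, Z., 2014. Testing for change points due to a covariate threshold in quantile regression. Statistica Sinica 24, 1859--1877.

\bibitem[Zhong et~al.(2020)]{ZWZ20}
Zhong, W., Wan, C., Zhang, W., 2020. Estimation and inference for multi-kink quantile regression. arXiv:2006.07924.

\end{thebibliography}

\end{document}
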